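\documentclass[reprint,twocolumn,aps,pra,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\error}{error}
\DeclareMathOperator{\poly}{poly}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HeurQ}{\mathsf{HeurFBQP}}
\newcommand{\HeurC}{\mathsf{HeurFBPP/poly}}

\begin{document}

\title{Advantage of Quantum Machine Learning from a Single Update Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yamasaki, Isogai, and Murao showed that a function which is easy on most inputs for quantum computers, but hard for classical computers with advice, always yields a supervised learning task with a quantum advantage.
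Their learner solves a linear system, and a separate argument shows that the solutions predict unseen labels.
The textbook treatment of parity learning has the same two steps.
Here we prove their theorem in full generality without solving a linear system.
Our learner repeats one matrix update, which fixes the target vector and erases a column whenever the current guess is wrong.
Counting columns and applying Markov's inequality then gives learnability.
Together with condensed forms of the original evaluation and hardness arguments, the proof takes about a page and needs no linear algebra beyond matrix multiplication.
\end{abstract}

\maketitle

\textit{Introduction.}---
A basic question in quantum machine learning (QML) is which quantum speedups in computation carry over to learning from classical data.
In the probably approximately correct (PAC) model~\cite{Valiant}, the first separations came from factoring and discrete logarithms~\cite{SG,LAT}, and Gyurik and Dunjko studied separations from broader complexity assumptions~\cite{GD}.
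Yamasaki, Isogai, and Murao~\cite{YIM} gave a general construction, in which the concepts are the parities of the output bits of any function with a suitable quantum advantage.
Later work has considered other sources of advantage and more restricted uses of the quantum computer~\cite{MMD,BKSD}.

The substantial part of the theorem of Ref.~\cite{YIM} is quantum learnability.
The original proof finds a parity consistent with the data by Gaussian elimination.
It then shows, by exchangeability and a dimension bound, that a new feature vector probably lies in the span of the earlier ones, and transfers the labels along this linear combination.
We know of no other published proof of the theorem, but standard results on parities~\cite{HSW,FS} give two more routes.
One keeps Gaussian elimination and applies Occam's razor~\cite{BEHW}, a union bound over all inaccurate parities; see Ref.~\cite[Sec.~7]{KS}.
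The other maintains the affine space of consistent parities, again by elimination, and bounds the number of prediction mistakes by its dimension~\cite{Littlestone,BGM}.
Each of these routes needs both a solver for possibly singular linear systems and a further argument about the solutions.

In this work, we show that neither the solver nor consistency with the data is needed.
We use an update rule whose analysis consists of two one-line identities.
These identities show both that the learner always has a guess available and that it rarely guesses wrongly.

The ingredients have a history.
The update is a variant of the step in Purcell's vector method for linear equations~\cite{Purcell}, also familiar from the measurement of stabilizer states~\cite{AG}.
Our variation is to use the current guess as the pivot, whether it is right or wrong.
Mistake bounds are due to Littlestone~\cite{Littlestone}, and returning the guess of a random round is a standard conversion to PAC learning~\cite{HW}.
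The arguments for evaluation and classical hardness are those of Ref.~\cite{YIM} with less bookkeeping; see Refs.~\cite{Huang,GD} for earlier uses of data as advice.

\textit{Formulation of learning tasks.}---
Let $\mathcal{D}_N$ be an arbitrary distribution on $\mathcal{X}_N\subseteq\{0,1\}^N$, and let $f_N:\{0,1\}^N\to\F^D$ be a feature map with $1\leq D\leq\poly(N)$.
The concept class of Ref.~\cite{YIM} is
\begin{equation}
\label{eq:concept}
  \mathcal{C}_N=\{c_s:s\in\F^D\},\qquad c_s(x)=f_N(x)\cdot s,
\end{equation}
with the inner product taken modulo $2$.
A learner receives independent samples $(x,c_s(x))$ with $x\sim\mathcal{D}_N$ and $s$ unknown.
It seeks a hypothesis $h$ for which
\begin{equation}
  \error(h)=\Pr_{x\sim\mathcal{D}_N}[h(x)\neq c_s(x)]
\end{equation}
is small.

\textit{Advantage of QML from a single update rule.}---
Following Ref.~\cite{YIM}, we call $f_N$ \emph{quantumly advantageous} under $\mathcal{D}_N$ if
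\begin{equation}
\label{eq:advantageous}
  \{(f_N,\mathcal{D}_N)\}_N\in\HeurQ\setminus(\HeurC).
\end{equation}
That is, an efficient quantum algorithm $\mathcal{A}$ computes $f_N$ on most inputs, and no efficient classical algorithm does so even with advice (see Appendix~\ref{app:setting} for the definitions).
We prove the following statement, which is Theorem~1 of Ref.~\cite{YIM}.

\begin{theorem}[Advantage of QML~\cite{YIM}]
\label{thm:main}
Let $\mathcal{D}_N$ be any target distribution, and let $f_N$ be quantumly advantageous under $\mathcal{D}_N$.
Then $\mathcal{C}_N$ is quantumly efficiently learnable by a quantumly efficiently evaluatable hypothesis class, namely $\mathcal{C}_N$ itself.
There is no classically efficiently evaluatable hypothesis class by which $\mathcal{C}_N$ is classically efficiently learnable.
\end{theorem}

Our learner stores a $(D+1)\times(D+1)$ binary matrix $P$, initially the identity $I$.
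In each round, it takes a column of the form $v=(t,1)$ and guesses $c_t$.
It then draws a sample, forms $z=(\mathcal{A}(x),c_s(x))$, and performs
\begin{equation}
\label{eq:update}
  P\leftarrow(I+vz^\top)P.
\end{equation}
At the end, it returns one of its guesses at random.
The complete proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:proof}.

\textit{Discussion and outlook.}---
We have proved Theorem~\ref{thm:main} with the assumptions, definitions, and hypothesis class of Ref.~\cite{YIM}.
The proof does not use rank, linear independence, exchangeability, or a union bound over hypotheses.
The learner reads each sample once and need not store it.

Compared with the route through Occam's razor, the saving is the linear solver.
Once Gaussian elimination is granted, the Occam count is about as short as our averaging step.
It also uses fewer samples, $O((D+\log(1/\delta))/\epsilon)$ rather than our $O(D/(\epsilon\delta))$, for error $\epsilon$ and failure probability $\delta$.
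Theorem~\ref{thm:main} asks only for a polynomial in $N$, $1/\epsilon$, and $1/\delta$.
Our bound has the same order as the one given by the original argument after a small correction, explained in Appendix~\ref{app:samples}.

\section*{Methods}

Here we fix notation and describe the idea behind the update rule.
Vectors are columns over $\F$, $(t,b)$ is the vector $t$ with the bit $b$ appended, and $e_1,\ldots,e_D$ are the unit vectors of $\F^D$.

\textit{Hypotheses as parity checks.}---
Regard each column $u$ of $P$ as a conjectured check $z\cdot u=0$ on the labeled feature vectors $z=(f_N(x),c_s(x))$.
The check $(t,1)$ asserts that $c_t$ predicts the label, so the check $(s,1)$ never fails.
The rule~\eqref{eq:update} adds the chosen check $v$ to every column that fails.
If $v$ itself fails, it is added to itself and disappears.
The same operation leaves $(s,1)$ unchanged, so $(s,1)$ remains a sum of columns, and the columns cannot all disappear.
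A guess may contradict earlier samples, but this does not affect the count of mistakes.

\appendix

\section*{Appendices}

Appendix~\ref{app:setting} recalls the definitions, and Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}.
Appendix~\ref{app:samples} concerns the number of samples and is not used in the proof.

\section{Setting and definitions}
\label{app:setting}

The definitions below are those of Ref.~\cite{YIM}.
Algorithms are uniform in $N$, and $N$ and $D$ are known to them.
All of $\epsilon,\delta,\mu,\nu$ range over $(0,1)$.
We say that a procedure $\mathcal{B}$ \emph{$(\mu,\nu)$-computes} a function $g$ if
\begin{equation}
\label{eq:computes}
  \Pr_{x\sim\mathcal{D}_N}\bigl[\Pr[\mathcal{B}(x)=g(x)]\geq1-\nu\bigr]\geq1-\mu,
\end{equation}
where the inner probability refers to the coins or measurements of $\mathcal{B}$.

\subsection{PAC learning model}

\begin{definition}[Efficient learnability]
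The class $\mathcal{C}_N$ is quantumly (classically) efficiently learnable by a hypothesis class $\mathcal{H}_N$ if some quantum (classical randomized) algorithm does the following for every target in $\mathcal{C}_N$.
Given $\epsilon$, $\delta$, and access to samples, it runs in time $\poly(N,1/\epsilon,1/\delta)$ and, with probability at least $1-\delta$, outputs a bit string representing some $h\in\mathcal{H}_N$ with $\error(h)\leq\epsilon$.
\end{definition}

\begin{definition}[Efficient evaluatability]
The class $\mathcal{H}_N$ is quantumly (classically) efficiently evaluatable if some quantum (classical randomized) algorithm, given $\epsilon$, $\delta$, and a representation of any $h\in\mathcal{H}_N$ of length $\poly(N,1/\epsilon,1/\delta)$, $(\epsilon,\delta)$-computes $h$ in time $\poly(N,1/\epsilon,1/\delta)$.
\end{definition}

\subsection{Quantum computational advantage}

\begin{definition}[Heuristic complexity classes]
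The family $\{(f_N,\mathcal{D}_N)\}_N$ is in $\HeurQ$ if some quantum algorithm, given $\mu$ and $\nu$, $(\mu,\nu)$-computes $f_N$ in time $\poly(N,1/\mu,1/\nu)$.
It is in $\HeurC$ if a classical randomized algorithm does the same with an advice string of length $\poly(N,1/\mu,1/\nu)$ that depends only on $N$, $\mu$, and $\nu$.
\end{definition}

Write $\mathcal{A}(x,\mu,\nu)$ for the quantum algorithm supplied by~\eqref{eq:advantageous}.
By adding a clock and a default output, we may assume that it meets its time bound and returns $D$ bits on every input.

\section{Proof of the advantage of QML}
\label{app:proof}

Throughout this appendix, $f_N$ is quantumly advantageous under $\mathcal{D}_N$.
Theorems~\ref{thm:learn}, \ref{thm:eval}, and~\ref{thm:hard} together give Theorem~\ref{thm:main}.

\subsection{Quantum algorithms for learning and evaluation}

We take $\mathcal{H}_N=\mathcal{C}_N$ and represent $c_t$ by $t\in\F^D$.

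\begin{algo}[Quantum learning]
\label{alg:learn}
Let $M$ be the least power of two with $M\geq(D+1)/(\epsilon\delta)$.
Set $\mu=\nu=1/(2M^2)$, and let $P$ be the identity matrix of size $D+1$.
For $m=1,\ldots,M$, do the following.
\begin{enumerate}
  \item Let $v=(t_m,1)$ be the first column of $P$ that ends in $1$. If there is none, use $t_m=0$ and $v=(0,1)$.
  \item Draw a new sample $(x_m,c_s(x_m))$, and set $z=(\mathcal{A}(x_m,\mu,\nu),c_s(x_m))$.
  \item Replace $P$ by $(I+vz^\top)P$.
\end{enumerate}
Return $t_J$ for an independent uniform $J\in\{1,\ldots,M\}$.
\end{algo}

Call round $m$ a \emph{mistake} if $c_{t_m}(x_m)\neq c_s(x_m)$, and let $K$ be the number of mistakes.

\begin{lemma}[Mistake bound]
\label{lem:mistakes}
If all $M$ calls to $\mathcal{A}$ return the correct value of $f_N$, then $K\leq D$.
\end{lemma}

\begin{proof}
Put $\bar{s}=(s,1)$.
In round $m$, we have $z\cdot(t,1)=c_t(x_m)+c_s(x_m)$ for every $t$.
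Hence
\begin{align}
  (I+vz^\top)\bar{s}&=\bar{s}&&\text{in every round},\label{eq:fix}\\
  (I+vz^\top)v&=0&&\text{at every mistake}.\label{eq:kill}
\end{align}
By~\eqref{eq:fix}, $P\bar{s}=\bar{s}$ holds throughout.
The last row of $P$ is therefore never zero, and $v$ is always a nonzero column of $P$.
By~\eqref{eq:kill}, a mistake turns this column into zero, and zero columns stay zero under left multiplication.
Since $P$ has $D+1$ columns and never vanishes, there are at most $D$ mistakes.
\end{proof}

\begin{theorem}[Quantumly efficient learnability]
\label{thm:learn}
Algorithm~\ref{alg:learn} runs in time $\poly(N,1/\epsilon,1/\delta)$ and achieves $\error(c_{t_J})\leq\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By~\eqref{eq:computes} and the union bound, some call to $\mathcal{A}$ is incorrect with probability at most $M(\mu+\nu)=1/M$.
Since $K\leq M$ always, Lemma~\ref{lem:mistakes} gives $\E[K]\leq D+1$.
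The input $x_m$ is independent of $t_m$, so round $m$ is a mistake with probability $\E[\error(c_{t_m})]$.
Averaging over $m$ yields
\begin{equation}
  \E[\error(c_{t_J})]=\frac{\E[K]}{M}\leq\frac{D+1}{M}\leq\epsilon\delta,
\end{equation}
and Markov's inequality gives $\Pr[\error(c_{t_J})>\epsilon]\leq\delta$.
Each of the $M=O(D/(\epsilon\delta))$ rounds consists of one polynomial-time call to $\mathcal{A}$ and one update of $P$, so the runtime is polynomial.
\end{proof}

\begin{theorem}[Quantumly efficient evaluatability]
\label{thm:eval}
The class $\mathcal{C}_N$ is quantumly efficiently evaluatable.
\end{theorem}

\begin{proof}
Given $x$ and $t$, output $\mathcal{A}(x,\epsilon,\delta)\cdot t$.
This equals $c_t(x)$ whenever $\mathcal{A}$ is correct, so it $(\epsilon,\delta)$-computes $c_t$ in polynomial time.
\end{proof}

\subsection{Hardness for classical algorithms}

As in Ref.~\cite{YIM}, we use the fact that the $d$th bit of $f_N$ is the concept $c_{e_d}$.

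\begin{theorem}[Classical hardness]
\label{thm:hard}
No hypothesis class admits both an efficient classical learner for $\mathcal{C}_N$ and an efficient classical evaluator.
\end{theorem}

\begin{proof}
Suppose that both exist.
Given $\mu$ and $\nu$, run both with $\epsilon=\mu/(2D)$ and $\delta=\nu/D$.
On each target $c_{e_d}$, the learner succeeds with positive probability.
Fix a successful output $\sigma_d$, representing a hypothesis $h_d$; its length is at most the learner's runtime.
Take $(\sigma_1,\ldots,\sigma_D)$ as advice.
On input $x$, run the evaluator with each $\sigma_d$ and output the $D$ resulting bits.
The advice length and the runtime are $\poly(N,1/\mu,1/\nu)$.

Call $x$ bad if, for some $d$, either $h_d(x)\neq c_{e_d}(x)$ or the evaluator fails to return $h_d(x)$ with probability greater than $\delta$.
The bad inputs have total probability at most $2D\epsilon=\mu$.
On every other input, the output is $f_N(x)$ with probability at least $1-D\delta=1-\nu$.
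Thus $\{(f_N,\mathcal{D}_N)\}_N\in\HeurC$, contradicting~\eqref{eq:advantageous}.
\end{proof}

\section{Dependence of the number of samples on the confidence}
\label{app:samples}

The December 2023 version of Ref.~\cite{YIM} uses $\lceil D/\epsilon-1\rceil$ samples, regardless of $\delta$.
Its lemma on linear combinations bounds a probability over the training set and the test input jointly, but is then applied to every fixed training set.
Markov's inequality repairs this step with $O(D/(\epsilon\delta))$ samples, so the statement of Theorem~\ref{thm:main} is unaffected.

Some dependence on $\delta$ is unavoidable.
Given a quantumly advantageous $g_N$, add an independent uniform input bit $a$ and put $f_{N+1}(a,x)=(a,a\,g_N(x))$.
This function is again quantumly advantageous: it is computed with one call to $g_N$, and any procedure that $(\mu/2,\nu)$-computes it gives, on setting $a=1$, one that $(\mu,\nu)$-computes $g_N$.
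The concepts $c_0=0$ and $c_{e_1}=a$ disagree with probability $1/2$, so for $\epsilon<1/4$ no hypothesis is accurate for both.
With probability $2^{-M}$, all of $M$ samples have $a=0$, and the two targets then produce identical data.
Any learner using $M$ samples therefore fails on one of these targets with probability at least $2^{-M-1}$, which forces $M\geq\log_2(1/\delta)-1$.

\end{document}
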